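\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{\LARGE \bf Resilient Consensus in Random Samples of\\ Fractional Robust Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that fractional robustness, the graph property behind consensus with a bounded fraction of adversarial neighbors, survives random sampling in every topology. Consider any $p$-fraction robust digraph on $n$ nodes with positive in-degrees. If each agent keeps $O(\epsilon^{-2}\log n)$ random in-neighbors, then with high probability the result is $(p/2-\epsilon)$-fraction robust. The same holds if only a random committee of agents transmits, provided that every agent expects at least $C\epsilon^{-4}\log^6 n$ in-neighbors on the committee. The factor $1/2$ is optimal in both cases. Consequently, if $p>3f$, the continuous-time protocol ARC-P achieves consensus on either sample, with high probability, against any $f$-fraction local set of Byzantine agents chosen independently of the sample. For neighbor sampling, neither the constant $3$ nor the order $\log n$ can be improved.
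\end{abstract}

\section{\uppercase{Introduction}}
Large networks can seldom afford to use all of their links. A sensor saves energy by staying silent, and a peer with thousands of contacts listens to a few of them. When all agents can reach one another, random sampling reconciles this economy with fault tolerance, because a random sample contains about the same fraction of adversaries as the population. This observation underlies committee-based Byzantine agreement~\cite{Bracha,Algorand} and sample-based broadcast~\cite{Guerraoui}. In a general network it is not enough. The sample must also retain the topological structure that made consensus possible.

For algorithms that discard extreme values and average the rest~\cite{Dolev,Azad}, this structure is described by {\it network robustness} and related conditions~\cite{ZhangSundaram,Vaidya,JSAC}. LeBlanc, Zhang, Sundaram, and Koutsoukos~\cite{Source} studied the Adversarial Robust Consensus Protocol (ARC-P) when at most a fraction $f$ of each neighborhood is compromised. They proved that $p$-fraction robustness with $p>2f$ suffices for consensus. Both their threat model and their graph condition involve only proportions. This raises the question of whether an agent needs more than a sample of its neighborhood.

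Robustness is understood for several random graph models, including Erd\H{o}s--R\'enyi graphs~\cite{ZFS} and random $K$-out graphs~\cite{Elumar}, which are samples of the complete graph. Vertex sampling has also been used to test robustness approximately~\cite{Yi}. For arbitrary graphs, there are sampling theorems for edge connectivity~\cite{Karger} and vertex connectivity~\cite{Censor}, but high connectivity does not imply robustness~\cite{ZFS}. We know of no corresponding theorem for robustness. The obstacle is that robustness constrains exponentially many pairs of sets, and each constraint may be met by only a few nodes.

In this paper, we prove such theorems for arbitrary digraphs. Let the network be $p$-fraction robust, with $n$ nodes and minimum in-degree $\delta\geq1$, and fix $\epsilon>0$. The following hold with high probability.
\begin{itemize}
\item If each node keeps $O(\log n)$ random in-neighbors, the network remains $(p/2-\epsilon)$-fraction robust (Theorem~\ref{T:Link}). A similar statement holds for $r$-robustness under independent link failures (Theorem~\ref{T:Absolute}).
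\item If each node transmits only with probability $\rho$, where $\rho\delta$ is at least a large multiple of $\log^6 n$, the network remains $(p/2-\epsilon)$-fraction robust (Theorem~\ref{T:Committee}).
\item If $p>3f$, then ARC-P achieves consensus on either sample, provided that the $f$-fraction local set of adversaries is chosen independently of the sample (Theorem~\ref{T:Sufficient}). The adversaries may know the sample when they choose their behavior.
\end{itemize}
The sampling requires no coordination, and no knowledge of the topology beyond bounds on $n$ and $\delta$. Theorem~\ref{T:Necessary} shows that the factor $1/2$ for fractional robustness is optimal in both models. It also shows that the constant $3$ and the order $\log n$ are optimal for consensus under neighbor sampling.

The proofs rest on one structural fact: once their exceptional nodes are specified, the maximal pairs of nearly isolated sets in a robust network form a chain. For link sampling, this takes the place of the cut counting in Karger's argument~\cite{Karger}. For committees, the neighborhoods are sampled dependently, and we instead compress a hypothetical bad pair repeatedly until it carries almost no information about the sample. That argument borrows the use of small fingerprints from the container method~\cite{KW} and the control of selection bias by entropy from adaptive data analysis~\cite{RussoZou}.

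\section{\uppercase{System Model and Problem Formulation}}
The network is a time-invariant digraph $\D=(\V,\mathcal{E})$ without loops, where $\V=\{1,\dots,n\}$. An edge $(j,i)$ means that $i$ hears $j$. We write $N_i$ for the set of in-neighbors of $i$, and put $d_i=|N_i|$ and $\delta=\min_i d_i$. We assume $\delta\geq1$. Logarithms are natural.

\subsection{Normal Agents and Adversary Model}
The nodes are partitioned into normal agents $\N$ and adversaries $\A$. A normal agent has a scalar state with dynamics $\dot x_i=u_i$, and reports this state truthfully. The adversaries are {\it Byzantine}: they are omniscient, and $j\in\A$ may report any continuous function $x_{(j,i)}(t)$ to each out-neighbor $i$. For $j\in\N$ we set $x_{(j,i)}=x_j$.

\begin{definition}[$f$-Fraction Local Set~\cite{Source}]
The set $\A$ is \textbf{$f$-fraction local} in $\D$ if $|N_i\cap\A|\leq fd_i$ for all $i\notin\A$.
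\end{definition}

\subsection{Sampling Models}
\begin{definition}[Neighbor Sample]
In a \textbf{$k$-neighbor sample} of $\D$, each node $i$ independently keeps a uniformly random set of $\min\{k,d_i\}$ of its incoming edges.
\end{definition}

\begin{definition}[Committee Sample]
In a \textbf{$\rho$-committee sample} of $\D$, each node joins a set $S$ independently with probability $\rho\in(0,1]$, and the edge $(j,i)$ is kept if and only if $j\in S$.
\end{definition}

Both samples have node set $\V$ and are drawn once. Agents outside the committee never transmit, but they must still reach consensus.

\subsection{Resilient Asymptotic Consensus}
Let $M(t)$ and $m(t)$ be the largest and smallest normal states. As in~\cite{Source}, solutions are understood in the sense of Carath\'eodory.

\begin{definition}[CTRAC~\cite{Source}]
\textbf{Continuous-time resilient asymptotic consensus} is achieved against $\A$ if, for all initial states and all behaviors of $\A$, every solution satisfies the following.
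\begin{enumerate}[(i)]
\item The normal states converge to a common limit.
\item The normal states remain in $[m(0),M(0)]$.
\end{enumerate}
\end{definition}

\section{\uppercase{Resilient Consensus Algorithm}}
We use ARC-P~\cite{Source} without modification. Let $d_i'$ be the in-degree of $i$ in the digraph on which the protocol runs. For a parameter $g\in[0,1/2]$, put $F_i=\lfloor gd_i'\rfloor$. At each time, normal agent $i$ does the following.
\begin{enumerate}
\item Among the received values strictly above $x_i$, it discards the $F_i$ largest, or all of them if there are fewer. It treats the values strictly below $x_i$ symmetrically.
\item With $\mathcal{K}_i(t)$ the set of in-neighbors whose values remain, it applies
\begin{equation*}
\dot x_i(t)=\sum_{j\in\mathcal{K}_i(t)}w_{(j,i)}(t)\bigl(x_{(j,i)}(t)-x_i(t)\bigr).
\end{equation*}
\end{enumerate}
The weights are piecewise continuous and lie in a fixed interval $[\alpha,\beta]$ with $\alpha>0$.

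\section{\uppercase{Fractional Robustness under Sampling}}
For $U\subseteq\V$, a {\it pair in $U$} is an ordered pair $(X,Y)$ of disjoint nonempty subsets of $U$. Pairs are compared by inclusion in both components. We write $U_i=N_i\cap U$.

\begin{definition}[Fractional Robustness]
Let $0<p\leq 1$. The digraph $\D$ is \textbf{$p$-fraction robust on $U$} if, for every pair $(X,Y)$ in $U$, there are $Z\in\{X,Y\}$ and $i\in Z$ with $|U_i\setminus Z|\geq pd_i$.
\end{definition}

For $U=\V$ this is $p$-fraction robustness as in~\cite{Source}. Replacing $pd_i$ by an integer $r$ then gives {\it $r$-robustness}~\cite{ZhangSundaram}. The relative version will be applied with $U=\N$. The fractional robustness of a sample is always measured with the sample's own in-degrees.

We use three standard tail bounds. First, suppose that $k$ elements are drawn without replacement from a population in which a fraction $\theta$ is marked. The marked fraction of the sample is at most $\theta-\epsilon$ with probability at most $e^{-2\epsilon^2k}$, and the same bound holds for the upper tail~\cite{Hoeffding}. Next, if $Z$ is a sum of independent indicators with $\E Z\leq z$, then
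\begin{align}
\Prob(|Z-\E Z|\geq t)&\leq 2e^{-t^2/(2z+2t/3)},\label{E:Bernstein}\\
\Prob(Z\leq(1-\epsilon)\E Z)&\leq e^{-\epsilon^2\E Z/2}.\label{E:Chernoff}
\end{align}

\subsection{Maximal Pairs}
Fix $U$ and thresholds $r_i>0$. Call $Z\subseteq U$ {\it insulated} if $|U_i\setminus Z|<r_i$ for all $i\in Z$. Throughout this subsection, assume that
\begin{equation}
\text{no pair in $U$ consists of two insulated sets.}\label{E:Robust}
\end{equation}
This covers fractional robustness ($r_i=pd_i$) and $r$-robustness ($r_i=r$).

\begin{lemma}\label{L:Chain}
Let $\X$ and $\Y$ be families of subsets of $U$, each closed under unions. Suppose that $X\cap Y$ is insulated for all $X\in\X$ and $Y\in\Y$. Then a maximal pair $(X,Y)$ in $\X\times\Y$ is determined by $|X|$. In particular, there are at most $n$ maximal pairs.
\end{lemma}
\begin{proof}
Let $(X,Y)$ and $(X',Y')$ be maximal pairs. The sets $X\cap Y'$ and $X'\cap Y$ are disjoint and insulated, so one of them is empty by (\ref{E:Robust}). Say $X\cap Y'=\emptyset$. Then $(X\cup X',Y')$ and $(X,Y\cup Y')$ are pairs in $\X\times\Y$. Maximality gives $X\subseteq X'$ and $Y'\subseteq Y$. If $|X|=|X'|$, then $X=X'$, and the maximality of $(X',Y')$ gives $Y=Y'$.
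\end{proof}

A {\it witness} of a pair $(X,Y)$ is a node $i\in Z$, where $Z\in\{X,Y\}$, with $|U_i\setminus Z|\geq r_i/2$. Every pair has a witness by (\ref{E:Robust}). A pair is {\it saturated} if every strictly larger pair has a witness that is not a witness of the original pair.

\begin{lemma}\label{L:Count}
Every pair is contained in a saturated pair whose witnesses are all witnesses of the original pair. For each $b\geq1$, at most $n(2n)^b$ saturated pairs have exactly $b$ witnesses.
\end{lemma}
\begin{proof}
For the first claim, take a maximal extension that has no new witnesses.

For the second, let $B\subseteq X$ and $B'\subseteq Y$ be the sets of witnesses of a saturated pair $(X,Y)$. There are at most $(2n)^b$ choices of $(B,B')$. Given these sets, let $\X$ consist of all $Z$ with $B\subseteq Z\subseteq U\setminus B'$ and
\[
|U_i\setminus Z|<r_i/2\quad\text{for all } i\in Z\setminus B.
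\]
Define $\Y$ by exchanging $B$ and $B'$. Both families are closed under unions. If $Z\in\X$ and $Z'\in\Y$, then $Z\cap Z'$ avoids $B\cup B'$. Hence each $i\in Z\cap Z'$ satisfies
\[
|U_i\setminus(Z\cap Z')|\leq|U_i\setminus Z|+|U_i\setminus Z'|<r_i.
\]
Every pair in $\X\times\Y$ has its witnesses in $B\cup B'$, so $(X,Y)$ is maximal in $\X\times\Y$. Lemma~\ref{L:Chain} leaves at most $n$ possibilities for it.
\end{proof}

\subsection{Sampling Links}
\begin{theorem}\label{T:Link}
Let $\D$ be $p$-fraction robust on $U$, and let $0<\epsilon<p/2$. A $k$-neighbor sample of $\D$ is $(p/2-\epsilon)$-fraction robust on $U$ with probability at least $1-4n^2e^{-2\epsilon^2k}$.
\end{theorem}
\begin{proof}
Take $r_i=pd_i$. Suppose that some pair violates the claimed robustness of the sample. Extend it to a saturated pair of $\D$ by Lemma~\ref{L:Count}. Every witness of the extension belongs to the original pair, and enlarging its set cannot increase its number of outside in-neighbors. Thus, for every witness, less than a fraction $p/2-\epsilon$ of the sampled in-neighbors lie in $U$ outside its set. In $\D$ this fraction is at least $p/2$.

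The saturated pairs do not depend on the sample. For a fixed saturated pair, the event just described has probability at most $z=e^{-2\epsilon^2k}$ at each witness, and it is impossible at a witness with $d_i\leq k$. These events are independent. If $2nz\leq1/2$, the failure probability is therefore at most
\begin{equation}
\sum_{b\geq1}n(2nz)^b\leq4n^2z.\label{E:Sum}
\end{equation}
If $2nz>1/2$, then $4n^2z>1$ and there is nothing to prove.
\end{proof}

The same count applies to the absolute notion of robustness, with no restriction on the degrees.

\begin{theorem}\label{T:Absolute}
Let $\D$ be an $r$-robust digraph or undirected graph, and let $0<\epsilon<1$. Keep each edge independently with probability $\rho$. The result is $\lceil(1-\epsilon)\rho r/2\rceil$-robust with probability at least $1-4n^2e^{-\epsilon^2\rho r/8}$.
\end{theorem}
\begin{proof}
Take $U=\V$ and $r_i=r$. As before, failure yields a saturated pair in which every witness keeps fewer than $(1-\epsilon)\rho r/2$ edges from outside its set. By (\ref{E:Chernoff}), this has probability at most $e^{-\epsilon^2\rho r/4}$ at each witness. If there are $b$ witnesses, at least $b/2$ lie in the same set. Their events involve disjoint sets of edges, even in the undirected case. Now apply (\ref{E:Sum}) with $z=e^{-\epsilon^2\rho r/8}$.
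\end{proof}

\subsection{Sampling Agents}
In a committee sample, one unlucky set of nodes can mislead all the witnesses that listen to it. The factor $z^b$ in (\ref{E:Sum}) is then unavailable. Nevertheless, the same level of robustness survives.

\begin{theorem}\label{T:Committee}
Let $\D$ be $p$-fraction robust on $U$, let $0<\epsilon<p/2$, and suppose that
\begin{equation}
\rho\delta\geq C\epsilon^{-4}\log^6n,\qquad C=800\cdot14^4.\label{E:Rate}
\end{equation}
With probability at least $1-2/n$, a $\rho$-committee sample of $\D$ has positive in-degrees and is $(p/2-\epsilon)$-fraction robust on $U$.
\end{theorem}

We keep these hypotheses for the rest of the subsection. The case $\rho=1$ is trivial, so assume $\rho<1$. Put $L=\log n$ and $\eta=\epsilon/(14L)$. Then (\ref{E:Rate}) reads
\begin{equation}
\rho\delta\eta^4\geq800L^2,\label{E:Rate2}
\end{equation}
and it implies $n\geq5$.

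A {\it weighting} is a function $\mu\colon U\to[0,1/\rho]$ such that
\[
\mu(U_i)\leq|U_i|+\eta d_i\quad\text{for all }i\in U,
\]
where $\mu(Z)=\sum_{v\in Z}\mu(v)$. A pair $(X,Y)$ in $U$ is a {\it $(\mu,a)$-split} if
\[
|U_i|-\mu(U_i\cap Z)\leq ad_i\quad\text{for } Z\in\{X,Y\},\ i\in Z.
\]
For a fixed pair, all of these conditions are preserved by averaging over $\mu$. The original network corresponds to $\mu\equiv1$, and the sample corresponds to $\mu_S=\mathbf{1}_S/\rho$. We measure the distance from the original network by
\[
K(\mu)=\sum_{v\in U}h(\mu(v)),\qquad h(x)=x\log x-x+1.
\]

Let $e_\mu(v)=|\mu(v)-1|$ if this number exceeds $\eta$, and let $e_\mu(v)=0$ otherwise. The function $h$ is convex and nonnegative, with $h(1)=0$ and $h(1\pm\eta)\geq\eta^2/3$. Hence $h(x)\geq\eta|x-1|/3$ when $|x-1|\geq\eta$. It follows that, for all $Z\subseteq U$,
\begin{equation}
e_\mu(U)\leq\frac{3K(\mu)}{\eta},\quad
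\bigl|\mu(Z)-|Z|\bigr|\leq e_\mu(Z)+\eta|Z|.\label{E:Excess}
\end{equation}

The first lemma says that conditioning on a likely event changes the mean of $\mu_S$ only a little.

\begin{lemma}\label{L:Information}
Let $\mathcal{F}$ be an event of positive probability determined by $S$, and let $\nu=\E[\mu_S\mid\mathcal{F}]$. Then $\rho K(\nu)\leq\log(1/\Prob(\mathcal{F}))$.
\end{lemma}
\begin{proof}
The relative entropy of the conditional law of $S$ with respect to its original law is $\log(1/\Prob(\mathcal{F}))$. The original law is a product, so this is at least the sum of the relative entropies of the marginals. With $x=\rho\nu(v)$, the term for $v\in U$ is
\[
x\log\frac{x}{\rho}+(1-x)\log\frac{1-x}{1-\rho}\geq x\log\frac{x}{\rho}+\rho-x.
\]
The right side equals $\rho h(\nu(v))$.
\end{proof}

The second lemma says that, when $K(\mu)$ is small, a split can be replaced by one with a short description.

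\begin{lemma}\label{L:Compress}
Fix $a$ with $2a+11\eta<p$. To each weighting $\mu$ and $(\mu,a)$-split $(X,Y)$ one can assign a $(\mu,a+6\eta)$-split $(X^*,Y^*)$ and a word that determines $(X^*,Y^*)$ without reference to $\mu$. The words belong to a fixed prefix-free code on $n+1$ symbols, and the assigned word has length at most
\[
4+\frac{123\,L\,K(\mu)}{\eta^4\delta}.
\]
\end{lemma}
\begin{proof}
Write $K=K(\mu)$. We first find a region $W$ outside which $\mu$ is close to $1$. Start with $W=\emptyset$. While some $i\in U$ has $e_\mu(U_i\setminus W)>\eta d_i$, add $U_i$ to $W$ and record $i$ in a list $I$. By (\ref{E:Excess}), $\sum_{i\in I}d_i\leq3K/\eta^2$. Since $\mu(U_i)\leq2d_i$, we get
\begin{equation}
|I|\leq\frac{3K}{\eta^2\delta},\qquad\mu(W)\leq\frac{6K}{\eta^2}.\label{E:Region}
\end{equation}
When the process stops, (\ref{E:Excess}) gives, for every $i\in U$,
\begin{equation}
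\bigl|\mu(Z)-|Z|\bigr|\leq2\eta d_i\quad\text{for all }Z\subseteq U_i\setminus W.\label{E:Outside}
\end{equation}
Taking $Z=U_i\setminus W$ and using that $\mu$ is a weighting, we obtain
\begin{equation}
\mu(U_i\cap W)\leq|U_i\cap W|+3\eta d_i.\label{E:Inside}
\end{equation}

Next we summarize the pair inside $W$. Let $\lambda=10L/(\eta^2\delta)$, so that $\lambda\leq\rho$ by (\ref{E:Rate2}). Form a set $T$ by including each $v\in X\cap W$ independently with probability $\lambda\mu(v)\leq1$, and put $c_i=|U_i\cap T|/\lambda$. By (\ref{E:Bernstein}), with $z=2\lambda d_i$ and $t=\eta\lambda d_i$, the inequality
\begin{equation}
|c_i-\mu(U_i\cap X\cap W)|\leq\eta d_i\label{E:Credit}
\end{equation}
fails with probability at most $2e^{-\eta^2\lambda d_i/5}\leq2/n^2$. By Markov's inequality, $|T|\leq2\lambda\mu(X\cap W)$ with probability at least $1/2$. Since $2/n<1/2$, we can fix a set $T$ that satisfies this size bound and satisfies (\ref{E:Credit}) for all $i\in U$.

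Choose $T'$ and $c_i'$ for $Y$ in the same way. As $X$ and $Y$ are disjoint, (\ref{E:Inside}) gives
\begin{equation}
c_i+c_i'\leq|U_i\cap W|+5\eta d_i.\label{E:Total}
\end{equation}

Let $\X$ be the family of sets $Z\subseteq U$ such that every $i\in Z$ satisfies
\begin{equation}
|U_i|-|(U_i\cap Z)\setminus W|-c_i\leq(a+3\eta)d_i.\label{E:Family}
\end{equation}
Define $\Y$ with $c_i'$ in place of $c_i$. These families are closed under unions, and they are determined by $I$, $T$, and $T'$. By (\ref{E:Outside}) and (\ref{E:Credit}), we have $X\in\X$ and $Y\in\Y$.

We check the hypothesis of Lemma~\ref{L:Chain}, with $r_i=pd_i$. Let $Z\in\X$, $Z'\in\Y$, and $i\in Z\cap Z'$, and put $w=|U_i\cap W|$. The left side of (\ref{E:Family}) equals $|U_i\setminus(Z\cup W)|+w-c_i$. Therefore
\begin{align*}
|U_i\setminus(Z\cap Z')|
&\leq w+|U_i\setminus(Z\cup W)|\\
&\qquad+|U_i\setminus(Z'\cup W)|\\
&\leq2(a+3\eta)d_i+c_i+c_i'-w\\
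&\leq(2a+11\eta)d_i<pd_i,
\end{align*}
where the last line uses (\ref{E:Total}). Thus $Z\cap Z'$ is insulated.

Let $(X^*,Y^*)$ be a maximal pair in $\X\times\Y$ that contains $(X,Y)$. For $i\in X^*$, (\ref{E:Outside}) and (\ref{E:Credit}) give
\begin{align*}
\mu(U_i\cap X^*)&\geq\mu(U_i\cap X\cap W)+\mu((U_i\cap X^*)\setminus W)\\
&\geq c_i+|(U_i\cap X^*)\setminus W|-3\eta d_i.
\end{align*}
The analogous bound holds for $Y^*$. Together with (\ref{E:Family}), this shows that $(X^*,Y^*)$ is a $(\mu,a+6\eta)$-split.

The word lists $I$, $T$, and $T'$, each followed by a separator, and ends with the symbol $|X^*|\in\{1,\dots,n\}$. Such words form a prefix-free code. By Lemma~\ref{L:Chain}, the word determines $(X^*,Y^*)$. Its length is at most $4+|I|+2\lambda\mu(W)$, and (\ref{E:Region}) gives the stated bound.
\end{proof}

We now prove Theorem~\ref{T:Committee} by applying the two lemmas alternately.

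\begin{proof}
By (\ref{E:Bernstein}) and (\ref{E:Rate2}), the inequalities
\begin{equation}
\begin{split}
\bigl||N_i\cap S|-\rho d_i\bigr|&\leq\eta\rho d_i,\\
\bigl||U_i\cap S|-\rho|U_i|\bigr|&\leq\eta\rho d_i
\end{split}\label{E:Degrees}
\end{equation}
hold for all $i$, except with probability at most $4ne^{-\eta^2\rho\delta/3}\leq1/n$. Let $q=p/2-\epsilon$. Let $\mathcal{B}$ be the event that (\ref{E:Degrees}) holds for all $i$ but the sample is not $q$-fraction robust on $U$. It suffices to derive a contradiction from $\Prob(\mathcal{B})\geq1/n$. From now on, expectations and entropies are conditional on $\mathcal{B}$.

For each $S\in\mathcal{B}$, the function $\mu_S$ is a weighting. Choose a pair $\Phi_0=\Phi_0(S)$ that violates $q$-fraction robustness. If $Z$ is one of its sets and $i\in Z$, then
\begin{align*}
|U_i|-\mu_S(U_i\cap Z)&\leq\eta d_i+\mu_S(U_i\setminus Z)\\
&\leq\eta d_i+q(1+\eta)d_i.
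\end{align*}
Hence $\Phi_0$ is a $(\mu_S,a_0)$-split, where we define
\[
a_j=q+2\eta+6\eta j.
\]

Let $J=\lceil L\rceil\leq2L$. We construct random pairs $\Phi_0,\dots,\Phi_J$, each a function of $S$, such that $\Phi_j$ is a $(\nu_j,a_j)$-split for the weighting
\[
\nu_j=\E[\mu_S\mid\Phi_j].
\]
For $j=0$, this follows by averaging over the samples with a given value of $\Phi_0$.

For $j<J$ we have
\[
2a_j+11\eta\leq p-2\epsilon+(12J+3)\eta<p.
\]
We may therefore apply Lemma~\ref{L:Compress} to $\nu_j$ and $\Phi_j$, and we call the resulting pair $\Phi_{j+1}$. It is a $(\nu_j,a_{j+1})$-split. It is also a function of $\Phi_j$, so $\nu_{j+1}=\E[\nu_j\mid\Phi_{j+1}]$. Averaging shows that it is a $(\nu_{j+1},a_{j+1})$-split, as required.

Let $H_j$ be the entropy of $\Phi_j$. Apply Lemma~\ref{L:Information} to each event $\mathcal{B}\cap\{\Phi_j=\phi\}$ of positive probability, and average over $\phi$. This gives
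\begin{equation}
\rho\,\E K(\nu_j)\leq H_j+\log(1/\Prob(\mathcal{B}))\leq H_j+L.\label{E:Cost}
\end{equation}
The entropy of a random word in a prefix-free code on $n+1$ symbols is at most $\log(n+1)\leq2L$ times its expected length~\cite{Cover}. Lemma~\ref{L:Compress}, (\ref{E:Cost}), and (\ref{E:Rate2}) now yield
\[
H_{j+1}\leq8L+\frac{246L^2}{\rho\delta\eta^4}(H_j+L)\leq8L+\frac{H_j+L}{3}.
\]
There are at most $3^n$ pairs, so $H_0\leq n\log3$. It follows that
\[
H_J\leq13L+3^{-J}n\log3\leq14L.
\]

By (\ref{E:Cost}), some outcome has $K(\nu_J)\leq15L/\rho$. For this outcome, (\ref{E:Excess}) and (\ref{E:Rate2}) give
\[
e_{\nu_J}(U)\leq\frac{45L}{\rho\eta}\leq\eta\delta.
\]
Hence, for each set $Z$ of $\Phi_J$ and each $i\in Z$,
\begin{align*}
|U_i\setminus Z|&\leq|U_i|-\nu_J(U_i\cap Z)+2\eta d_i\\
&\leq(a_J+2\eta)d_i\leq(p/2+\epsilon/7)d_i<pd_i.
\end{align*}
This contradicts the $p$-fraction robustness of $\D$ on $U$.
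\end{proof}

\begin{remark}
For $U=\V$, the conclusion also holds for the subdigraph induced by $S$, because its nodes have the same in-neighbors as in the committee sample. Thus Theorem~\ref{T:Committee} also describes a network from which agents drop out at random.
\end{remark}

\section{\uppercase{Resilient Consensus Analysis}}
We first record the condition under which ARC-P succeeds against a given set of adversaries. It is implicit in the sufficiency proof of~\cite{Source}, and discrete-time versions appear in~\cite{ZhangSundaram,Vaidya}. We include a short proof.

\begin{lemma}\label{L:Converge}
Suppose that, in the digraph on which ARC-P runs, each normal node $i$ has at most $F_i$ adversarial in-neighbors. Suppose also that every pair in $\N$ has a node $i$ with more than $F_i$ normal in-neighbors outside its own set. Then CTRAC is achieved against $\A$.
\end{lemma}
\begin{proof}
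Only adversaries can report values outside $[m(t),M(t)]$, and all such values are discarded. With $\Lambda=\beta n$, it follows that almost everywhere
\begin{equation}
\Lambda(m-x_i)\leq\dot x_i\leq\Lambda(M-x_i).\label{E:Safety}
\end{equation}
Hence $M$ is nonincreasing and $m$ is nondecreasing, which proves condition (ii) of CTRAC. Let $M^*$ and $m^*$ be their limits, and suppose that $M^*>m^*$.

The normal trajectories are bounded and Lipschitz. So there are times $t_l\to\infty$ such that each $x_i(t_l+\cdot)$ converges uniformly on $[0,1]$ to a function $y_i$. We have $\max_iy_i\equiv M^*$ and $\min_iy_i\equiv m^*$. Integrating (\ref{E:Safety}) and passing to the limit gives
\[
M^*-y_i(t)\geq e^{-\Lambda(t-s)}(M^*-y_i(s)),\qquad s\leq t.
\]
Thus the nonempty set $\{i:y_i(t)=M^*\}$ can only shrink with $t$. The same is true of $\{i:y_i(t)=m^*\}$. On some closed interval of positive length, these sets are constant and form a pair $(X,Y)$.

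By hypothesis and symmetry, we may assume that some $i\in X$ has more than $F_i$ normal in-neighbors outside $X$. On the chosen interval, their limiting values are at most $M^*-\gamma$ for some $\gamma>0$. For large $l$, node $i$ therefore retains a value of at most $x_i-\gamma/2$ throughout the translate of this interval by $t_l$. There $M-x_i$ tends to zero uniformly, so $\dot x_i\leq-\alpha\gamma/2+o(1)$. This contradicts $y_i\equiv M^*$ on the interval.
\end{proof}

\subsection{Necessary Conditions}
We show that the losses caused by sampling are real. The examples are digraphs with nodes partitioned into sets $Q_0,Q_1,Q_2$ and groups $G_1,\dots,G_s$. The set $Q_2$ may be empty. Put $Q=Q_0\cup Q_1\cup Q_2$. For an integer $d\geq4$ and $0<p\leq1/2$, the sizes are
\[
|Q|=pd\geq2,\qquad|G_h|=d+1-pd.
\]
Each node of $G_h$ hears the other $d$ nodes of $G_h\cup Q$. Each group has three distinct marked nodes $v_{h,0},v_{h,1},v_{h,2}$. Each node of $Q_j$ hears exactly $v_{1,j},\dots,v_{s,j}$.

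\begin{lemma}\label{L:Example}
Every such digraph is $p$-fraction robust.
\end{lemma}
\begin{proof}
Let $X\neq\emptyset$ satisfy $|N_i\setminus X|<pd_i$ for all $i\in X$. Then $X$ meets $Q$, since otherwise its nodes would have at least $pd$ outside in-neighbors. A node of $X\cap Q$ has more than $s/2$ in-neighbors in $X$. So $X$ meets more than half of the groups.

Any two such sets therefore meet a common group $G_h$. Each then contains more than $d/2+1$ of the $d+1$ nodes of $G_h\cup Q$, so they are not disjoint.
\end{proof}

\begin{theorem}\label{T:Necessary}
Let $p\in(0,1/2]$ and $f\in(0,1/6]$ be rational.
\begin{enumerate}[(i)]
\item For arbitrarily large $k$, there is a $p$-fraction robust digraph with $n\leq k^6$ whose $k$-neighbor sample is, with probability at least $1-1/k$, not $q$-fraction robust for any $q>p/2$.
\item Fix $0<\rho\leq p/2$ and $\epsilon>0$. There are $p$-fraction robust digraphs with $n\to\infty$ and $\delta\geq\sqrt n$ whose $\rho$-committee samples are $(p/2+\epsilon)$-fraction robust with probability tending to zero.
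\item For arbitrarily large $k$, there is a $3f$-fraction robust digraph with $n\leq k^6$ and an $f$-fraction local set $\A$ with the following property. With probability at least $1-1/k$, ARC-P on the $k$-neighbor sample fails to achieve CTRAC against $\A$, whatever its parameter.
\item In the complete digraph, let $|\A|=\lfloor f(n-1)\rfloor$ and $1\leq k\leq\log n/(2\log(2/f))$. With probability tending to one as $n\to\infty$, ARC-P on the $k$-neighbor sample fails to achieve CTRAC against $\A$, whatever its parameter.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i) and (iii), take $d=k$ and $s=k^5$, where $k$ is chosen so that all sizes are integers. Then $n\leq k^6$, and the nodes of the groups keep all their edges. The nodes of $Q$ make at most $k^2/2$ choices in total. Two choices made by different nodes fall in the same group with probability $1/s$. So with probability at least $1-1/k$, no group is chosen twice. In that case, let $X_j$ consist of $Q_j$ and the groups chosen by its nodes. The sets $X_0,X_1,X_2$ are disjoint.

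(i) Take $|Q_0|=|Q_1|=pk/2$ and $Q_2=\emptyset$, and consider the pair $(X_0,X_1)$ in the sample. A node of $Q$ has no outside in-neighbors. Every other node of the pair has exactly $pk/2$, out of $k$.

(ii) Take $s=d$, $|Q_0|=|Q_1|=pd/2$, and $Q_2=\emptyset$. Then $\delta=d$ and $n\leq d^2$. Let $X$ consist of $Q_0$ and the groups $G_h$ with $v_{h,0}\in S$, and let $Y=\V\setminus X$. The nodes of $Q_0$ have no sampled in-neighbors outside $X$. As $d\to\infty$, (\ref{E:Bernstein}) and a union bound show that the following holds with probability tending to one. The outside fraction in the sample is $\rho+o(1)$ at every node of $Q_1$, and it is $p/2+o(1)$ at every node of every group.

(iii) Take $|Q_0|=|Q_1|=|Q_2|=fk$ and $\A=Q_2$. The set $\A$ is $f$-fraction local. Let $g$ be the parameter of ARC-P.

Suppose first that $\lfloor gk\rfloor<fk$. Start all normal nodes at $0$, and let the adversaries report $1$. The nodes of the groups retain a value of $1$ and leave the interval $[m(0),M(0)]=\{0\}$.

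Suppose instead that $\lfloor gk\rfloor\geq fk$. Start $X_1$ at $1$ and all other normal nodes at $0$. Let the adversaries report to each node its own initial value. A node of $Q_0\cup Q_1$ hears only its own value. A node of a group hears exactly $fk$ values that differ from its own, and discards them. No state ever changes, so agreement fails.

(iv) For large $n$, each normal node samples only adversaries with probability at least $(f/2)^k\geq n^{-1/2}$. These events are independent, so with probability tending to one they occur at two or more normal nodes. The adversaries can hold two such nodes at different initial values.
\end{proof}

\begin{remark}
The failure in (iii) is not specific to ARC-P. The covering argument of Fischer, Lynch, and Merritt~\cite{FLM} extends it to every deterministic discrete-time protocol that uses only the sampled edges and must tolerate each of $Q_0,Q_1,Q_2$. Each $X_j$ receives outside edges only from the other two sets $Q_{j'}$. Arrange two copies of $X_0,X_1,X_2$ in a ring, with each block hearing its two neighbors. Start three consecutive blocks at $0$ and the rest at $1$. Two adjacent blocks cannot distinguish this execution from one in the sample in which the third set $Q_j$ is Byzantine. Agreement forces all six blocks to have the same limit, while safety forces both of the limits $0$ and $1$.
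\end{remark}

\subsection{Sufficient Condition}
We now match parts (iii) and (iv) of Theorem~\ref{T:Necessary}.

\begin{theorem}\label{T:Sufficient}
Let $\D$ be $p$-fraction robust, where $0\leq3f<p\leq1$, and put $\epsilon=(p-3f)/6$. Let $\A$ be $f$-fraction local in $\D$. Independently of $\A$, draw either
\begin{enumerate}[(a)]
\item a $k$-neighbor sample with $k\geq2\epsilon^{-2}\log n$, or
\item a $\rho$-committee sample with $\rho$ satisfying (\ref{E:Rate}).
\end{enumerate}
With probability at least $1-5/n$, ARC-P with parameter $f+\epsilon$ achieves CTRAC against $\A$ on the sample.
\end{theorem}
\begin{proof}
The parameter is admissible, since $f+\epsilon\leq1/3$. Every pair in $\N$ has a node $i$ with at least $pd_i$ outside in-neighbors in $\D$, of which at most $fd_i$ are adversaries. So $\D$ is $(p-f)$-fraction robust on $\N$. Note that
\[
(p-f)/2-\epsilon=f+2\epsilon.
\]
By Theorems~\ref{T:Link} and~\ref{T:Committee}, the sample has positive in-degrees $d_i'$ and is $(f+2\epsilon)$-fraction robust on $\N$. The exceptional probability is at most $4/n^2$ in case (a) and $2/n$ in case (b). Since $(f+2\epsilon)d_i'>F_i$, the second hypothesis of Lemma~\ref{L:Converge} holds.

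For the first hypothesis, it suffices that each normal node has at most $(f+\epsilon)d_i'$ adversarial in-neighbors in the sample, because this count is an integer. In case (a), this fails with probability at most $ne^{-2\epsilon^2k}\leq n^{-3}$. In case (b), (\ref{E:Bernstein}) and (\ref{E:Rate}) show that, except with probability at most $1/n$, all normal nodes satisfy
\begin{align*}
|N_i\cap\A\cap S|&\leq(f+\epsilon/2)\rho d_i,\\
d_i'&\geq(1-\epsilon/2)\rho d_i.
\end{align*}
These bounds suffice, since $f+\epsilon/2\leq(f+\epsilon)(1-\epsilon/2)$. Lemma~\ref{L:Converge} completes the proof.
\end{proof}

\begin{remark}
Some restriction on the choice of $\A$ is needed. An attacker who sees the sample first, and is constrained only in $\D$, may be able to corrupt every sampled in-neighbor of a node. If $p>4f$, however, Theorems~\ref{T:Link} and~\ref{T:Committee}, with $U=\V$ and $\epsilon<p/2-2f$, give samples that meet the sufficient condition of~\cite{Source}. ARC-P with parameter $f$ then succeeds against all sets that are $f$-fraction local {\it in the sample}, however they are chosen.
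\end{remark}

\section{\uppercase{Conclusion}}
Every fractional robust network retains nearly half of its robustness when each agent listens to logarithmically many random neighbors. The same is true when only a random committee transmits, as long as each agent hears sufficiently many members, a polylogarithmic number. For adversaries placed independently of the sample, the sufficient condition for ARC-P changes from $p>2f$ to $p>3f$, and this constant is optimal for neighbor sampling. The committee theorem is asymptotic: its constant is large, and we do not claim that the exponent of $\log n$ is optimal. We also leave open whether it has an analogue for $r$-robustness when the degrees are much larger than $r$.

\begin{thebibliography}{99}

\bibitem{Bracha}
G. Bracha, ``An $O(\log n)$ expected rounds randomized Byzantine generals protocol,'' {\it J. ACM}, vol. 34, no. 4, 1987.

\bibitem{Algorand}
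J. Chen and S. Micali, ``Algorand: A secure and efficient distributed ledger,'' {\it Theoret. Comput. Sci.}, vol. 777, 2019.

\bibitem{Guerraoui}
R. Guerraoui, P. Kuznetsov, M. Monti, M. Pavlovi\v{c}, and D.-A. Seredinschi, ``Scalable Byzantine reliable broadcast,'' in {\it Proc. DISC}, 2019.

\bibitem{Dolev}
D. Dolev, N. A. Lynch, S. S. Pinter, E. W. Stark, and W. E. Weihl, ``Reaching approximate agreement in the presence of faults,'' {\it J. ACM}, vol. 33, no. 3, 1986.

\bibitem{Azad}
R. M. Kieckhafer and M. H. Azadmanesh, ``Reaching approximate agreement with mixed-mode faults,'' {\it IEEE Trans. Parallel Distrib. Syst.}, vol. 5, no. 1, 1994.

\bibitem{ZhangSundaram}
H. Zhang and S. Sundaram, ``Robustness of information diffusion algorithms to locally bounded adversaries,'' in {\it Proc. American Control Conf.}, 2012. arXiv:1110.3843.

\bibitem{Vaidya}
N. H. Vaidya, L. Tseng, and G. Liang, ``Iterative approximate Byzantine consensus in arbitrary directed graphs,'' in {\it Proc. ACM PODC}, 2012.

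\bibitem{JSAC}
H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, ``Resilient asymptotic consensus in robust networks,'' {\it IEEE J. Sel. Areas Commun.}, vol. 31, no. 4, 2013.

\bibitem{Source}
H. J. LeBlanc, H. Zhang, S. Sundaram, and X. Koutsoukos, ``Resilient continuous-time consensus in fractional robust networks,'' in {\it Proc. American Control Conf.}, 2013. arXiv:1303.2709.

\bibitem{ZFS}
H. Zhang, E. Fata, and S. Sundaram, ``A notion of robustness in complex networks,'' {\it IEEE Trans. Control Netw. Syst.}, vol. 2, no. 3, 2015.

\bibitem{Elumar}
E. C. Elumar and O. Ya\u{g}an, ``Robustness of random K-out graphs,'' in {\it Proc. IEEE Conf. Decision and Control}, 2021.

\bibitem{Yi}
Y. Yi, Y. Wang, X. He, S. Patterson, and K. H. Johansson, ``A sample-based algorithm for approximately testing $r$-robustness of a digraph,'' arXiv:2207.12110, 2022.

\bibitem{Karger}
D. R. Karger, ``Random sampling in cut, flow, and network design problems,'' {\it Math. Oper. Res.}, vol. 24, no. 2, 1999.

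\bibitem{Censor}
K. Censor-Hillel, M. Ghaffari, G. Giakkoupis, B. Haeupler, and F. Kuhn, ``Tight bounds on vertex connectivity under sampling,'' {\it ACM Trans. Algorithms}, vol. 13, no. 2, 2017.

\bibitem{KW}
D. J. Kleitman and K. J. Winston, ``On the number of graphs without 4-cycles,'' {\it Discrete Math.}, vol. 41, 1982.

\bibitem{RussoZou}
D. Russo and J. Zou, ``Controlling bias in adaptive data analysis using information theory,'' in {\it Proc. AISTATS}, 2016.

\bibitem{Hoeffding}
W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' {\it J. Amer. Statist. Assoc.}, vol. 58, 1963.

\bibitem{Cover}
T. M. Cover and J. A. Thomas, {\it Elements of Information Theory}, 2nd ed. Wiley, 2006.

\bibitem{FLM}
M. J. Fischer, N. A. Lynch, and M. Merritt, ``Easy impossibility proofs for distributed consensus problems,'' {\it Distrib. Comput.}, vol. 1, 1986.

\end{thebibliography}

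\end{document}
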